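# Bag Equivalence of SQL Queries in Presence of Embedded Dependencies: A Counterexample, and a Short Proof of a Corrected Test for Weakly Acyclic Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study equivalence of conjunctive (CQ) queries under bag and bag-set semantics in presence of embedded dependencies. The main theorem of Chirkova and Genesereth [4] asserts that, if set-chase terminates on two queries, then the queries are equivalent under the dependencies exactly when their *sound chase* results are equivalent without them.

That theorem cannot be proved as stated, because it is false. It fails under both semantics for two acyclic inclusion dependencies. No other algorithmic test works under its hypothesis either: equivalence is undecidable even when set-chase stops after at most one step on both queries.

We give a short proof of a corrected theorem. In place of sound chase, we run set-chase to the end and then prune the result. For weakly acyclic dependencies, two CQ queries whose set-chase results exist are equivalent if and only if their pruned results are isomorphic. Weak acyclicity can be dropped if there are no equality-generating dependencies, or if all tuple-generating dependencies are key based. In the latter case we obtain the original statement.

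## 1. Introduction

Rewriting a query safely requires a test for equivalence. For CQ queries under set semantics, the test looks for containment mappings in both directions [2]. Integrity constraints are handled by first chasing both queries [1]. SQL, however, retains duplicates. Chaudhuri and Vardi [3] showed that when duplicates count and there are no constraints, equivalence amounts to isomorphism.

These two results do not combine directly, since a chase step can change the multiplicity of an answer. Chirkova and Genesereth [4] therefore allow only *sound* steps, those that preserve multiplicities. Their Theorems 6.1 and 6.2 state that comparing the results of this restricted chase is a complete equivalence test whenever set-chase terminates on the inputs.

The difficulty is that a subgoal may be harmless although every derivation of it passes through an unsound step. Sound chase never finds such a subgoal. Our remedy is to derive everything first and to decide afterwards what to keep.

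**Our contributions.** We do not prove the theorem of [4] at its stated strength. We prove the following instead.

- The theorem is false under both semantics (Section 4.1).
- Under its hypothesis, equivalence is undecidable (Section 4.2).
- For weakly acyclic dependencies, the theorem becomes true when sound chase is replaced by the *pruned chase* of Section 5 (Theorem 6.1). Weak acyclicity is the concrete termination condition used in [4].
- The corrected theorem also holds, assuming only that set-chase results exist, when there are no egds or when all tgds are key based (Theorem 6.2).

The proof of Theorem 6.1 consists of two lemmas and a counting argument. It uses no result of [4]. It needs no regularization of dependencies, classification of chase steps, or confluence argument. Uniqueness of the pruned chase and the dependency-free isomorphism tests follow from the theorem.

## 2. Preliminaries

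### 2.1 The Basics

We consider safe CQ queries $Q,Q'$ and a finite set $\Sigma$ of dependencies. Fix a finite nonempty set $C$ of constants that includes all constants of $Q$, $Q'$, and $\Sigma$. For a set $A$ of atoms, $\operatorname{dom}A$ consists of the terms of $A$ together with $C$. We write $A[S]$ for the atoms of $A$ whose arguments all lie in $S$.

A *homomorphism* $A\to A'$ is a map $\operatorname{dom}A\to\operatorname{dom}A'$ that fixes $C$ and sends atoms to atoms. We use the same letter for a query and for the set of atoms in its body. A *containment mapping* is a homomorphism between queries that sends head to head.

### 2.2 Bag and Bag-Set Semantics

Databases are finite. Under bag semantics ($B$), the schema declares some relations *set valued*. These declarations are the set-enforcing constraints of [4], and we keep them separate from $\Sigma$. The other relations are *bag valued*. Under bag-set semantics ($BS$), every relation is set valued.

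Each homomorphism from a query to a database contributes the image of the head to the answer. The number of copies contributed is the product, over all subgoals, of the multiplicities of the matched tuples. For $X\in\{B,BS\}$, we write $Q\equiv_{\Sigma,X}Q'$ if the answers coincide on all databases that respect the declarations and whose underlying sets of tuples satisfy $\Sigma$.

Duplicates of set-valued subgoals do not affect answers, and we always drop them. Two queries are *isomorphic* if a bijective renaming of variables turns one into the other, preserving the head and the number of copies of each bag-valued subgoal.

### 2.3 Dependencies and Chase

As usual [1], $\Sigma$ consists of equality-generating dependencies (*egds*) $\phi\to X_1=X_2$ and tuple-generating dependencies (*tgds*)
$$\phi(\bar X,\bar Y)\to\exists\bar Z\ \psi(\bar X,\bar Z).$$
Here $\phi$ and $\psi$ are conjunctions of relational atoms. The variables $\bar X$ that occur on both sides form the *frontier*.

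A *model* is a finite set of atoms that satisfies $\Sigma$, with any variables read as fresh constants. On a model we can choose *witness functions*, one for each existential variable of each tgd. They take frontier values as arguments, and return values satisfying $\psi$ whenever those arguments extend to a match of $\phi$.

A chase step repairs one violation in a query, either by adding $\psi$ with fresh variables $\bar Z$ or by substituting a term for a variable. A *set-chase result* of $Q$ is a query $U$, reached in finitely many steps, whose body is a model. Let $\eta:Q\to U$ be the composition of the substitutions made along the way. The following property is standard.

> **Universality.** For every homomorphism $\gamma$ from $Q$ to a model $M$, there is a homomorphism $g:U\to M$ with $g\eta=\gamma$.

Indeed, extend $\gamma$ along the chase. At a tgd step use witness functions. At an egd step the two terms already have the same image.

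A *position* is a column of a relation. For each tgd and each left-hand position of a frontier variable, draw an ordinary edge to every right-hand position of that variable, and a special edge to every position of an existential variable in the tgd. The set $\Sigma$ is *weakly acyclic* if no cycle contains a special edge. Every chase sequence is then finite [10]. Thus a set-chase result exists unless an egd forces two distinct constants to be equal, in which case the query has no answers on any model.

For weakly acyclic $\Sigma$, the *rank* of a position is the largest number of special edges on a path ending there. Ranks do not decrease along ordinary edges, and they increase along special edges. The rank of a variable of $U$ is the least rank of a position where it occurs in $U$. A homomorphism between chase results therefore sends a variable to a constant or to a variable of no greater rank.

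## 3. Problem Statement

A chase step is *sound* under semantics $X$ if its input and output are $\equiv_{\Sigma,X}$-equivalent. The query $(Q)_{\Sigma,X}$ is obtained from $Q$ by applying sound steps until none is available. Theorems 6.1 and 6.2 of [4] make the following assertion for $X=B$ and $X=BS$, respectively.

> **Claim CG.** Suppose $Q$ and $Q'$ have set-chase results. Then $Q\equiv_{\Sigma,X}Q'$ if and only if $(Q)_{\Sigma,X}\equiv_{\emptyset,X}(Q')_{\Sigma,X}$.

The "if" direction is immediate from soundness. We ask whether the converse holds and, if it does not, what should replace $(Q)_{\Sigma,X}$.

## 4. Sound Chase Is Not Complete

### 4.1 Motivating Example

**Example 4.1.** Declare all relations set valued, so that the two semantics coincide. Let $\Sigma$ consist of
$$\sigma_1:\ a(X)\to\exists Y\ r(X,Y),\qquad \sigma_2:\ r(X,Y)\to b(X).$$
This set is weakly acyclic. It is also regularized in the sense of [4], because each right-hand side is a single atom. Consider
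$$Q(X)\ \text{:-}\ a(X),\qquad\qquad Q'(X)\ \text{:-}\ a(X),\,b(X).$$
Both queries have the set-chase result $a(X),r(X,Y),b(X)$. In every model, $a$ is contained in $b$, so both queries return each element of $a$ exactly once. They are therefore equivalent under $\Sigma$.

The only step applicable to either query uses $\sigma_1$. This step is unsound: on the model
$$\{a(1),\ b(1),\ r(1,2),\ r(1,3)\}$$
it raises the multiplicity of the answer from one to two. So sound chase leaves both queries unchanged. But they disagree on the database $\{a(1)\}$. Hence Claim CG is false under both semantics. $\Box$

The gap in [4] is in the proof of Lemma J.1. That proof treats databases violating "pre-applicable" or "post-applicable" dependencies. It omits databases that violate only an unsoundly applicable dependency, as $\{a(1)\}$ does here.

### 4.2 Termination of Set-Chase Is Not Enough

One might hope to keep the hypothesis of Claim CG and change only the test. The next theorem, proved in Appendix A, excludes this.

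**Theorem 4.1.** *Under each of bag and bag-set semantics, it is undecidable whether given CQ queries $Q,Q'$ are equivalent under a given set $\Sigma$ of tgds and egds. This remains so when the body of $Q'$ satisfies $\Sigma$ and the only chase step applicable to $Q$ produces $Q'$.*

## 5. The Pruned Chase

Fix a set-chase result $U$ of $Q$, and put $V=\eta(\operatorname{dom}Q)$. Primed letters will denote the corresponding objects for $Q'$.

### 5.1 Sound Subsets

**Definition 5.1 (Sound subset).** A set $A$ with $\eta(Q)\subseteq A\subseteq U$ is *sound* if any two homomorphisms from $A$ to the same model that agree on $V$ are equal.

The set $\eta(Q)$ is sound, and a union of sound sets is sound. For sound $A$ and a model $M$, universality gives two facts:

- $g\mapsto g\eta$ is a bijection from the homomorphisms $A\to M$ to the homomorphisms $Q\to M$;
- every homomorphism $A\to M$ extends to $U$.

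**Definition 5.2 (Pruned chase).** Let $N$ be the largest sound subset of $U$ that adds only set-valued atoms to $\eta(Q)$. The *pruned chase* $[Q]_{\Sigma,X}$ is obtained by applying $\eta$ to the head and to each subgoal of $Q$, and then appending the atoms of $N\setminus\eta(Q)$.

The appended subgoals match only tuples of multiplicity one. The bijection above thus gives
$$[Q]_{\Sigma,X}\equiv_{\Sigma,X}Q. \tag{1}$$
In Example 4.1, both queries have the pruned chase $a(X),b(X)$.

For weakly acyclic $\Sigma$, the pruned chase is computable. To test a subset $A$, take two copies of $A$ that share exactly the terms in $V$, and chase their union. This chase reaches a model, since it terminates and its input maps to $U$. By universality, $A$ is sound exactly when the chase identifies every variable with its copy.

### 5.2 Determined Terms

**Definition 5.3 (Closure).** For $S\subseteq\operatorname{dom}U$, let $\operatorname{cl}S$ be the set of all $u\in\operatorname{dom}U$ with the following property: any two homomorphisms from $U$ to the same model that agree on $S$ also agree on $u$. We call $S$ *closed* if $\operatorname{cl}S=S$, and we put $K=\operatorname{cl}V$.

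The set $\operatorname{cl}S$ is the least closed superset of $S$, and it contains $C$. Every sound $A$ has $\operatorname{dom}A\subseteq K$. If $f:U'\to U$ is a homomorphism, then composing with $f$ shows that
$$f(\operatorname{cl}S)\subseteq\operatorname{cl}f(S),\qquad\text{and hence}\qquad \operatorname{cl}f(\operatorname{cl}S)=\operatorname{cl}f(S). \tag{2}$$

Weak acyclicity enters the completeness proof through two lemmas. The first addresses the fact that $U[S]$ need not satisfy $\Sigma$. It realizes $U[S]$ as the fixed part of a symmetric model.

**Lemma 5.1.** *Let $\Sigma$ be weakly acyclic and let $S\subseteq\operatorname{dom}U$ be closed. For every sufficiently large prime $p$, there are a model $D$ and a permutation $\pi$ of $S\cup\operatorname{dom}D$ such that $\pi(D)=D$, $\pi^p=\mathrm{id}$, $\pi$ fixes $S$ pointwise, and the atoms of $D$ fixed by $\pi$ are exactly those of $U[S]$.*

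The model is made from $p$ copies of $U$ glued along $S$, and $\pi$ rotates the copies. The proof is in Appendix B.

**Lemma 5.2.** *Let $\Sigma$ be weakly acyclic, and let $u\in K\setminus V$ have rank $k$. Then $u\in\operatorname{cl}T$, where $T$ is the set of variables in $V$ of rank less than $k$.*

*Proof.* Let $g,h$ be homomorphisms from $U$ to a model $M$ that agree on $T$. Extend $g\eta$ and $h\eta$ along the chase, using the same witness functions for both, to obtain $g^*,h^*:U\to M$. At any stage of the chase, call a term *new* if it is not the image of an element of $\operatorname{dom}Q$.

We claim that at every stage the two extensions agree on all terms at positions of rank less than $k$, and on all new terms at positions of rank $k$.

- Initially this holds by the choice of $T$.
- A tgd step copies frontier terms only to positions of no smaller rank. If it puts a fresh variable at a position of rank at most $k$, then all its frontier terms occur at positions of rank less than $k$. The two extensions then choose the same witness.
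- An egd step merges two terms that have equal values under each extension. The merged term is new only if both were new.

This proves the claim, and so $g^*(u)=h^*(u)$. Since $g$ and $g^*$ agree on $V$ and $u\in K$, we have $g(u)=g^*(u)$. Likewise $h(u)=h^*(u)$. $\Box$

## 6. $\Sigma$-Equivalence Tests

**Theorem 6.1.** *Let $\Sigma$ be weakly acyclic, let $Q,Q'$ be CQ queries that have set-chase results, and let $X\in\{B,BS\}$. Then $Q\equiv_{\Sigma,X}Q'$ if and only if $[Q]_{\Sigma,X}$ and $[Q']_{\Sigma,X}$ are isomorphic.*

Taking $Q'=Q$ shows that the pruned chase is independent of the chase sequence, up to isomorphism. Taking $\Sigma=\emptyset$ gives the tests of [3] and Theorem 4.2 of [4]. In particular, "isomorphic" can be replaced by "$\equiv_{\emptyset,X}$-equivalent", which puts the theorem in the form of Claim CG.

The "if" direction follows from (1). We now prove the converse.

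### 6.1 Bag-Set Semantics

**Proposition 6.1.** *Under the hypotheses of Theorem 6.1, suppose $Q\equiv_{\Sigma,BS}Q'$. Then there are containment mappings $f:U'\to U$ and $f':U\to U'$ such that:*

1. *$f$ and $f'$ restrict to mutually inverse bijections between $K'$ and $K$;*
2. *$\eta(Q)\cup f(A')$ is sound for every sound $A'\subseteq U'$, and symmetrically for $f'$.*

*Proof of 1.* For $P\in\{Q,Q'\}$ and closed $S\subseteq\operatorname{dom}U$, let $n_P(S)$ count the containment mappings $P\to U$ with image in $S$. We claim that
$$n_Q(S)=n_{Q'}(S).$$
Both sides are zero unless $S$ contains the terms of the head $\bar t$ of $U$. If it does, take $D$ and $\pi$ from Lemma 5.1. Composition with $\pi$ permutes the homomorphisms $P\to D$ that send the head to $\bar t$. Every orbit has size $1$ or $p$, and exactly $n_P(S)$ orbits have size $1$. So the multiplicity of $\bar t$ in the answer to $P$ on $D$ is congruent to $n_P(S)$ modulo $p$. The two queries have the same answer on $D$, and $p$ can be arbitrarily large. The claim follows.

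Let $m_P(S)$ count the containment mappings $P\to U$ whose image has closure exactly $S$. Then
$$n_P(S)=\sum_{T\subseteq S,\ T\text{ closed}}m_P(T),$$
so $m_Q(S)=m_{Q'}(S)$ by induction on $|S|$. The mapping $\eta$ shows that $m_Q(K)>0$. Hence the image of some containment mapping $Q'\to U$ has closure $K$. By universality, this gives a containment mapping $f:U'\to U$ with $\operatorname{cl}f(V')=K$. By (2), $\operatorname{cl}f(K')=K$. Symmetrically, there is $f':U\to U'$ with $\operatorname{cl}f'(K)=K'$.

Put $e=ff'$. Since $\operatorname{dom}U$ is finite, $e^n$ is idempotent for some $n\ge1$. By (2), $\operatorname{cl}e^n(K)=K$. The maps $e^n$ and $\mathrm{id}$ are homomorphisms into the model $U$ that agree on $e^n(K)$, so they agree on $K$. Thus $f'$ is injective on $K$. By symmetry $f$ is injective on $K'$, so it is a bijection $K'\to K$. Replacing $f'$ by $f'e^{n-1}$ makes the two restrictions mutually inverse.

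*Proof of 2.* Put $W=\{v\in V':f(v)\in V\}$. We first show that $K'\subseteq\operatorname{cl}W$. Constants lie in every closure. Suppose that $u$ is a variable of least rank $k$ in $K'\setminus\operatorname{cl}W$.

- If $u\notin V'$, Lemma 5.2 puts $u$ in the closure of variables of $V'$ of rank less than $k$.
- If $u\in V'$, then $f(u)\in K\setminus V$. Lemma 5.2 gives $f(u)\in\operatorname{cl}T$ for a set $T\subseteq V$ of variables of rank less than $k$. By (2), $u=f'f(u)\in\operatorname{cl}f'(T)$. The set $f'(T)\subseteq K'$ has no variable of rank $k$ or more.

In both cases minimality of $k$ gives $u\in\operatorname{cl}W$, a contradiction.

Now let $g,h$ be homomorphisms from $\eta(Q)\cup f(A')$ to a model that agree on $V$. Since $A'$ is sound, $gf$ and $hf$ extend from $A'$ to $U'$. The extensions agree on $W$, and hence on $K'\supseteq\operatorname{dom}A'$. Thus $g=h$. $\Box$

*Proof of Theorem 6.1 for $BS$.* Here $N$ and $N'$ are the largest sound subsets. Part 2 gives $f(N')\subseteq N$ and $f'(N)\subseteq N'$. By part 1, these containment mappings are mutually inverse. $\Box$

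### 6.2 Bag Semantics

We reduce to bag-set semantics by making tuple IDs explicit. For each bag-valued relation $r$, introduce a relation $r^\#$ with one more column. Form $\Sigma^\#$ by adding to $\Sigma$ the tgds
$$r(\bar X)\to\exists I\ r^\#(\bar X,I).$$
No edge leaves a new position, so weak acyclicity is preserved. Form $Q^\#$ by adding to $Q$, for each occurrence of a bag-valued subgoal $r(\bar s)$, a subgoal $r^\#(\bar s,I)$ with its own fresh variable $I$.

A model of $\Sigma^\#$ describes a bag database in which the multiplicity of a tuple of $r$ is its number of IDs. The databases so described are exactly those that satisfy $\Sigma$ and the declarations. The bag-set answer to $Q^\#$ on the model is the bag answer to $Q$ on the database. Therefore
$$Q\equiv_{\Sigma,B}Q'\iff Q^\#\equiv_{\Sigma^\#,BS}Q'^\#.$$

*Proof of Theorem 6.1 for $B$.* To chase $Q^\#$, repeat the chase of $Q$, and then give a fresh ID to each bag-valued atom that lacks one. Call the result $U^\#$, and let $K^\#$ be the closure of the image of $\operatorname{dom}Q^\#$. None of the IDs added at the end lies in $K^\#$: adding a second ID for the same atom yields a model in which the first ID can be mapped to either one, with all other terms fixed.

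A set $A\subseteq U$ is sound for $Q$ exactly when $A\cup\eta(Q^\#)$ is sound for $Q^\#$, provided $\eta(Q)\subseteq A$. For one direction, forget the IDs. For the other, expand a model of $\Sigma$ by giving every bag-valued tuple the same ID. Hence $N^\#=N\cup\eta(Q^\#)$ is the largest sound subset of $U^\#$ that adds only set-valued atoms of the original schema.

Apply Proposition 6.1 to $Q^\#$ and $Q'^\#$. The map $f$ sends each ID atom of $N'^\#$ to an atom whose ID is in $K^\#$, and thus into $\eta(Q^\#)$. Every bag-valued atom of $N'^\#$ accompanies an ID atom, so it too is sent into $\eta(Q^\#)$. Part 2 and maximality now give $f(N'^\#)\subseteq N^\#$. Symmetrically $f'(N^\#)\subseteq N'^\#$, so by part 1 the two queries are isomorphic.

The number of IDs attached to an atom in $N^\#$ is its number of copies in $[Q]_{\Sigma,B}$, and likewise for $Q'$. Forgetting the IDs gives the required isomorphism. $\Box$

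### 6.3 Beyond Weak Acyclicity

Following [4], call a tgd *key based* if, in each right-hand atom, the relation is set valued and the positions without existential variables form a superkey under $\Sigma$.

**Theorem 6.2.** *Let $Q,Q'$ have set-chase results. The conclusion of Theorem 6.1 holds without weak acyclicity if (a) $\Sigma$ has no egds, or (b) every tgd of $\Sigma$ is key based. In case (b), Claim CG holds as stated.*

The proof is in Appendix C. Some restriction on $\Sigma$ is necessary even if computability is set aside.

**Example 6.1.** Declare all relations set valued. Let $\Sigma$ contain
$$a(X)\to\exists Y,Z\ t(X,Y,Z),\qquad t(X,Y,Z)\to a(X),$$
$$b(Y)\to\exists X,Z\ t(X,Y,Z),\qquad t(X,Y,Z)\to b(Y),$$
together with egds saying that the first two columns of $t$ determine each other. Every model has $|a|=|b|$, so $Q()\ \text{:-}\ a(X)$ and $Q'()\ \text{:-}\ b(Y)$ are equivalent.

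Both queries chase to $a(X),b(Y),t(X,Y,Z)$. On the model $\{a(i),b(i),t(i,i,j):i,j\in\{1,2\}\}$, each query has two matches, and each proper extension within the chase result has four. The pruned chases are therefore $Q$ and $Q'$ themselves, which are not isomorphic. $\Box$

## 7. Related Work

The closest work is [4]. We take from it the problem, the use of tuple IDs, and the idea of testing uniqueness by chasing two copies of a set of atoms. There the test is applied to a single step, whereas we apply it to subsets of the finished chase. As reported in [4], sound chase and its uniqueness for key-based tgds are due to Deutsch [8]. We know of no earlier correction to Claim CG.

Without dependencies, Cohen [6] and Chen and Mengel [5] characterize equivalence through homomorphisms that match up the counted variables. Part 1 of Proposition 6.1 has the same form. Cohen [7] recently treated keys and acyclic foreign keys for *key-anchorable* queries, under a semantics that combines sets and bags. That work also uses closure under functional dependencies. Feier, Lutz, and Przybyłko [11] use cloning of elements to study counting under tgds, and cloning is our construction for Theorem 6.2(a).

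The other tools are also borrowed. Sorting homomorphisms by their images goes back to Lovász [14]. Reduction to the fixed points of an automorphism of order $p$ is standard in modular counting; see Faben and Jerrum [9]. Our closure is a relational version of Isbell's dominion [13]. Ranks of positions come from [10], and Skolemized chase is studied by Marnette [15]. Encoding semigroups by dependencies is a standard route to undecidability; we rely on Gurevich's theorem [12].

## References

[1] S. Abiteboul, R. Hull, and V. Vianu. *Foundations of Databases.* Addison-Wesley, 1995.

[2] A. Chandra and P. Merlin. Optimal implementation of conjunctive queries in relational data bases. *STOC*, 1977.

[3] S. Chaudhuri and M. Vardi. Optimization of real conjunctive queries. *PODS*, 1993.

[4] R. Chirkova and M. Genesereth. Equivalence of SQL queries in presence of embedded dependencies. arXiv:0812.2195. Numbering refers to the version that corrects the PODS 2009 paper.

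[5] H. Chen and S. Mengel. Counting answers to existential positive queries: a complexity classification. *PODS*, 2016. arXiv:1601.03240.

[6] S. Cohen. Equivalence of queries combining set and bag-set semantics. *PODS*, 2006.

[7] S. Cohen. Few rows tell them apart: equivalence of queries mixing set and bag semantics. arXiv:2609.09978, 2026.

[8] A. Deutsch. *XML Query Reformulation over Mixed and Redundant Storage.* PhD thesis, University of Pennsylvania, 2002.

[9] J. Faben and M. Jerrum. The complexity of parity graph homomorphism: an initial investigation. *Theory of Computing* 11, 2015. arXiv:1309.4033.

[10] R. Fagin, P. Kolaitis, R. Miller, and L. Popa. Data exchange: semantics and query answering. *Theoretical Computer Science* 336, 2005.

[11] C. Feier, C. Lutz, and M. Przybyłko. Answer counting under guarded TGDs. arXiv:2101.03058, 2021.

[12] Y. Gurevich. The word problem for some classes of semigroups. *Algebra i Logika* 5, 25–35, 1966.

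[13] J. Isbell. Epimorphisms and dominions. *Proceedings of the Conference on Categorical Algebra*, Springer, 1966.

[14] L. Lovász. Operations with structures. *Acta Math. Acad. Sci. Hungar.* 18, 1967.

[15] B. Marnette. Generalized schema-mappings: from termination to tractability. *PODS*, 2009.

## Appendix A. Proof of Theorem 4.1

It is undecidable whether finitely many given equations between words imply one further equation in all finite semigroups [12]. Write $m(X,Y,Z)$ for $XY=Z$. After naming all intermediate products, an instance has the form
$$\phi(\bar Z)\to Z_1=Z_2,$$
where $\phi$ is a conjunction of $m$-atoms. We may assume that $Z_1$ and $Z_2$ occur in $\phi$, by adding an atom that names their product.

Declare all relations set valued. Let $\omega(Y)$ abbreviate $m(Y,Y,Y)\wedge s(Y,Y,Y,Y)$. Put into $\Sigma$ the tgds and egds saying that $m$ is a total, single-valued, associative operation on the values occurring in $m$. Add
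$$\begin{aligned}
\tau_1:\ & a(X)\to\exists Y\ \omega(Y),\\
\tau_2:\ & \omega(Y)\wedge\omega(Y')\to\exists\bar Z\ \phi(\bar Z)\wedge s(Y,Y',Z_1,Z_2),\\
\tau_3:\ & s(Y,Y',Z,Z)\to Y=Y'.
\end{aligned}$$
Take $Q(X)\ \text{:-}\ a(X)$ and $Q'(X)\ \text{:-}\ a(X),\omega(Y)$. The body of $Q'$ satisfies $\Sigma$, with $Y$ as every witness. Only $\tau_1$ applies to $Q$, and it produces $Q'$. Regularizing $\Sigma$ as in [4] changes neither fact.

Suppose the implication holds in all finite semigroups. In any model, $\tau_2$ and $\tau_3$ then allow at most one value to satisfy $\omega$. By $\tau_1$, there is such a value whenever $a$ is nonempty. So the queries are equivalent.

Suppose instead that some finite semigroup satisfies $\phi(\bar z)$ with $z_1\ne z_2$. Adjoin a new identity $1$ and a new zero $0$, and let $m$ be the resulting multiplication table. Put $a=\{0\}$ and
$$s=\{(0,0,0,0),\ (1,1,1,1),\ (0,1,z_1,z_2),\ (1,0,z_1,z_2)\}.$$
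This is a model in which exactly $0$ and $1$ satisfy $\omega$. On it, $Q$ returns its answer once and $Q'$ returns it twice. $\Box$

## Appendix B. Proof of Lemma 5.1

**A symmetric theory.** For each index $i\in\mathbb Z_p$, introduce a constant symbol $u_i$ for every $u\in\operatorname{dom}U$. For $u\in S$, all the $u_i$ are one unindexed symbol $u$. Also introduce a function symbol $z_i$ for every existential variable $Z$ of every tgd, with the frontier of that tgd as its arguments. Let $\Gamma$ consist of the egds of $\Sigma$ and, for each $i$:

- the atoms of $U$, with every $u$ replaced by $u_i$;
- the rule $\phi(\bar X,\bar Y)\to\psi(\bar X,\bar z_i(\bar X))$ for every tgd of $\Sigma$.

These axioms are definite Horn clauses. Hence the ground terms modulo provable equality, with the provable atoms, form a possibly infinite structure $F$ satisfying $\Gamma$. Adding $1$ to all indices permutes the axioms. It therefore induces a permutation $\pi$ of $F$ that preserves the relations and satisfies $\pi^p=\mathrm{id}$.

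Choose witness functions $w$ on $U$. Interpreting every $u_i$ as $u$, and every $z_i$ as the corresponding function in $w$, makes $U$ satisfy $\Gamma$. Evaluating terms gives a homomorphism $\rho:F\to U$ with $\rho(u_0)=u$. We may thus identify $u$ with the class of $u_0$. Then $U\subseteq F$, the map $\rho$ is the identity on $\operatorname{dom}U$, and $\pi$ fixes $S$ pointwise.

**A finite model.** Nullary symbols have depth $0$. Let $D$ consist of those atoms of $F$ in which every argument is named by a term of depth at most the rank of its position. Then $D$ is finite, contains $U$, and is invariant under $\pi$. It satisfies the egds because $F$ does.

Suppose the left-hand side of a tgd matches in $D$ with frontier values $\bar a$. The atoms $\psi(\bar a,\bar z_0(\bar a))$ hold in $F$. Name each frontier value by a term of least depth. Ranks do not decrease along ordinary edges and increase along special edges, so these atoms meet the depth bounds. They belong to $D$, and $D$ is a model.

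Every element of $\operatorname{dom}D$ has a name with at most $b=(\alpha+1)^\kappa$ symbols, where $\alpha$ bounds the sizes of the frontiers and $\kappa$ bounds the ranks. The number $b$ does not depend on $p$. Assume $p>b^2$.

**Fixed elements lie in $U$.** Let $d\in\operatorname{dom}D$ be fixed by $\pi$. Choose a name $t$ for $d$ whose set $J$ of indices has at most $b$ elements. Since $p>b^2$, some $c\in\mathbb Z_p$ is not a difference of two elements of $J$. Shifting all indices of $t$ by $c$ gives a term $t'$ with no index in $J$. As $\pi^c(d)=d$, the equation $t=t'$ follows from $\Gamma$.

Now reinterpret in $F$ the symbols with indices $i\notin J$. Let $u_i$ denote $u$. Let $z_i$ act as the corresponding function in $w$ on tuples from $\operatorname{dom}U$, and as before on other tuples. The resulting structure still satisfies $\Gamma$. The only point to check is a match of a tgd whose frontier values lie in $\operatorname{dom}U$. Applying $\rho$ gives a match in $U$ with the same frontier values, so $w$ supplies valid witnesses.

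In this structure $t$ still denotes $d$, whereas $t'$ denotes an element of $\operatorname{dom}U$. Since $t=t'$ holds, $d$ is some $u\in\operatorname{dom}U$.

**Fixed elements lie in $S$.** Since $\pi(u)=u$, the equation $u_0=u_1$ follows from $\Gamma$. Let $g,h$ be homomorphisms from $U$ to a model $M$ that agree on $S$. Interpret copy $0$ of $U$ by $g$, the other copies by $h$, and the function symbols by witness functions on $M$. This satisfies $\Gamma$, so $g(u)=h(u)$. Hence $u\in\operatorname{cl}S=S$.

The atoms of $D$ fixed by $\pi$ are therefore those of $D[S]$. Finally, $D[S]=U[S]$, because $U\subseteq D$ and $\rho$ fixes $S$ pointwise. $\Box$

## Appendix C. Proof of Theorem 6.2

The proof of part 1 of Proposition 6.1 uses weak acyclicity only through the conclusion of Lemma 5.1. In each case we establish that conclusion directly.

**(a) No egds.** Let $C\subseteq S\subseteq\operatorname{dom}U$. Replace each $u\notin S$ by $p$ clones $(u,i)$, $i\in\mathbb Z_p$. Let $D$ contain every atom that becomes an atom of $U$ when the indices are erased. A match of a tgd in $D$ projects to $U$, and its witnesses there lift to $D$. So $D$ is a model, and rotating the indices gives the conclusion of Lemma 5.1.

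The embeddings of $U$ at indices $0$ and $1$ agree exactly on $S$, so $S$ is closed. In particular $K=V$. Part 2 of Proposition 6.1 now follows from part 1, since $\eta(Q)\cup f(A')$ has no term outside $V$. The set $\Sigma^\#$ also has no egds, so the rest of Sections 6.1 and 6.2 applies unchanged.

**(b) Key-based tgds.** We use the encoding of Section 6.2 for both semantics; under $BS$ it adds nothing. In a model, the frontier values of a match of a key-based tgd determine its witnesses. By induction along the chase, $U$ itself is sound. The tgds of $\Sigma$ add only set-valued atoms, so $N=U$, $N^\#=U^\#$, and $K^\#=\operatorname{dom}U^\#$.

Let $S\subseteq\operatorname{dom}U^\#$ be closed. The witnesses for any match in $U^\#[S]$ of a tgd of $\Sigma$ are determined by $S$, and so they lie in $S$. Thus $U^\#[S]$ satisfies $\Sigma$. Take new values $e_i$, $i\in\mathbb Z_p$, and add all atoms $r^\#(\bar a,e_i)$ for the bag-valued atoms $r(\bar a)$ of $U^\#[S]$. This gives a model of $\Sigma^\#$, and rotating the $e_i$ gives the conclusion of Lemma 5.1.

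If $Q\equiv_{\Sigma,X}Q'$, part 1 of Proposition 6.1 now gives an isomorphism between $U^\#$ and $U'^\#$, and hence between the pruned chases. The converse follows from (1).

Finally, uniqueness of witnesses makes every tgd step sound. Egd steps, which retain duplicates of bag-valued subgoals, are always sound. No chase sequence can force distinct constants to be equal, since every query in it maps to the model $U$. So a sound-chase result is a set-chase result, from which pruning removes nothing. This gives Claim CG in case (b). $\Box$
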